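# Matrix Completion from $2k+1$ Samples per Row in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $k$ has $2kn-k^2$ degrees of freedom, or about $2k$ per row when $k$ is bounded. Gamarnik, Li and Zhang showed that sampling along sparse random regular graphs yields an $\epsilon$-approximation from $O(n\log^2(1/\epsilon))$ entries. We locate the threshold of this sampling scheme for matrices with independent Gaussian factors.

Let $d$ be any fixed integer above an absolute constant, and reveal the entries on a single random $d$-regular bipartite graph. If $d\ge 2k+1$, our algorithm w.h.p. converges to the matrix itself. It reaches relative error $\epsilon$ in time $O(n\log^2 n+n\log(1/\epsilon))$, from the same samples for every $\epsilon$. If $d\le 2k-1$, no estimator achieves a small constant error. Only $d=2k$ remains undecided.

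The algorithm is a message passing form of alternating minimization in which every equation is normalized. An exact identity for random unit vectors shows that the normalization makes the error contract at $d=2k+1$, by a factor $1-c/k^2$.

## 1 Introduction

Matrix completion asks for a rank-$k$ matrix $M\in\mathbb R^{n\times n}$ given its entries on a set $\Omega$. We study how small a random $\Omega$ can be if $k$ is bounded and the recovery must be efficient.

Under uniform sampling, the line of work begun in [CR09, CT10, KMO10] has now reached the optimal order $n\log n$ for incoherent matrices [Ha26a, Ha26b, Y+26]. The logarithm is unavoidable there, since otherwise some row is never sampled. Gamarnik, Li and Zhang [GLZ17] therefore sampled along random regular graphs, and obtained any fixed accuracy from $O(n)$ entries. Their method consumes fresh entries in every iteration, so its sample size diverges as $\epsilon\to0$. It also grows like $k^4$.

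One would like exact recovery from a number of entries close to the number of unknowns. This is trivial if $k$ full rows and columns may be read. A random regular graph is locally a tree, however, and contains no block from which elimination could start.

Identifiability from sparse patterns has been studied algebraically [KTT15, GJJV25]. Spectral methods give a nontrivial but imperfect estimate at bounded degree [BCN20, SM22]. Most rows and columns of an arbitrary matrix can be recovered from $n^{1+o(1)}$ entries [KLLST23]. A non-rigorous computation at large rank predicts that message passing succeeds down to the counting bound [K+16]. At bounded degree, Gamarnik and Misra [GM16] proved convergence for positive rank-one matrices, observed a phase transition at higher rank, and left its proof open. To our knowledge, for $k\ge2$, no efficient algorithm was known to achieve exact recovery on a random regular graph of any bounded degree.

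We prove that for Gaussian factors, degree $\max\{2k+1,d_0\}$ suffices, where $d_0$ is an absolute constant. Degree $2k-1$ does not suffice even for approximate recovery. Table 1 compares the guarantees.

**Table 1.** Cost of reaching relative Frobenius error $\epsilon$. The $O(\cdot)$ notation hides dependence on the rank, the incoherence and, for [GLZ17], the condition number.

| Method | Matrix | Sampling | Samples | Time |
|---|---|---|---|---|
| [Ha26a, Y+26] | incoherent | uniform | $O(n\log n)$ | polynomial |
| [Ha26b] | incoherent | uniform | $O(n\log n)$ | $O(n\log^2n\log\frac1\epsilon)$ |
| [GLZ17] | incoherent | regular | $O(n\log^2\frac1\epsilon)$ | $O(n\log^2\frac1\epsilon)$ |
| This paper | Gaussian factors | regular | $\max\{2k+1,d_0\}\,n$ | $O(n\log^2n+n\log\frac1\epsilon)$ |

The algorithm has three stages.

1. A non-backtracking power iteration finds a rough estimate. This operator was analyzed on Erdős–Rényi graphs in [BCN20, SM22]. We use a vanishing fraction of held-out edges to restore independence, so that second moments suffice.
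2. Message passing makes the error arbitrarily small on most vertices. The update modifies the edge least squares method of [Ke12, GM16] (see also [OK21]), and includes a spectral test like that of [GLZ17]. We analyze it by density evolution [RU01].
3. A refinement removes the remaining error. It combines a local repair modeled on expander decoding [SS96] with a robust rigidity theorem. The proof of that theorem bounds a nullity through the local limit, in the spirit of [BLS11], and then applies sprinkling.

Section 2 defines the model and Section 3 states the algorithm and the results. Section 4 contains the analysis, and Section 5 lists open questions. Two proofs are placed in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_k$ for the $k$-th singular value. From Section 2 on, $c$, $C$ and $O(\cdot)$ involve only absolute constants, while $c_d$ and $O_d(\cdot)$ may depend on $d$. An event holds w.h.p. if its probability tends to one as $n\to\infty$ with $d$ fixed. Running time counts real arithmetic operations and random draws.

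## 2 Problem Formulation and Assumptions

Let $G$ be a uniformly random $d$-regular bipartite graph on $n$ rows and $n$ columns, with edge set $\Omega$. The letters $i$ and $j$ denote a row and a column unless stated otherwise.

**Assumption 1.** The vertices carry independent vectors $u_v\sim N(0,I_k/k)$, independent of $G$, and $M_{ij}=\langle u_i,u_j\rangle$.

We observe $y_{vw}=\langle u_v,u_w\rangle$ on the edges of $G$, and we put $\theta_v=u_v/|u_v|$.

Incoherence alone cannot replace Assumption 1. If half the columns of $M$ vanish, a constant fraction of the rows see only zeros. Nor can one use the isometry conditions of [BJ14] and [GLZ17, Assumption 2], because they fail at bounded degree whenever $k\ge2$. Indeed, some narrow cone contains a constant fraction of the row vectors, and $d$ vectors from it have an ill-conditioned Gram matrix.

Suppose $k<d/2$. By adding a known independent matrix with Gaussian factors and rescaling, we may raise the rank to $\lfloor(d-1)/2\rfloor$. This matrix is subtracted at the end, which w.h.p. changes $\epsilon$ by a factor $O_d(1)$. For the algorithm we therefore assume
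$$D:=d-1\in\{2k,2k+1\},\qquad k\text{ larger than an absolute constant}.$$

We use the following properties.

**P1.** It suffices to prove w.h.p. statements in the configuration model [Wo99]. If $d^h=n^{o(1)}$, the expected number of vertices whose radius-$h$ ball contains a cycle is $n^{o(1)}$. By Chebyshev's inequality, averages of bounded functions of fixed-radius neighborhoods converge in probability to their means on the $d$-regular tree.

**P2.** W.h.p., for every set $S$ of at most $n/d^3$ vertices, at most $80|S|/d$ vertices have $d/10$ or more neighbors in $S$.

To see this, note that some $s$-set spans $2s$ edges with probability at most $\binom{2n}{s}\binom{ds}{2s}(2s/n)^{2s}\le(2e^3d^2s/n)^s$. These bounds sum to $o(1)$ over $s\le2n/d^3$. If $T$ consists of vertices as in P2 and $|T|\le|S|$, counting edges in $S\cup T$ gives $d|T|/20\le4|S|$. This proves P2.

**P3.** We have $\mathbb P(|u_v|\notin[\frac12,2])\le e^{-ck}$. Let $S=\sum_{l\le m}\omega_l\omega_l^T$ for independent uniform unit vectors in $\mathbb R^k$. If $1.99k\le m\le2k+2$, then the spectrum of $S$ lies in $[\frac1{10},10]$ with probability at least $1-e^{-ck}$ [DS01]. Let $\operatorname{v}(S)$ be the empirical variance of the eigenvalues of $S^{-1}$. For $|m-2k|\le1$, the Marchenko–Pastur law gives $\operatorname{v}(S)\ge c$ with probability at least $0.9$.

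**P4.** A standard Gaussian $m\times k$ matrix with $m\ge1.6k$ has $\sigma_k\le s\sqrt k$ with probability at most $(Cs)^{0.6k}$ [HMT11, Proposition 10.4].

Finally, for a uniform unit vector $\theta$, a symmetric matrix $P$ and any matrix $Q$,
$$\mathbb E(\theta^TP\theta)(\theta^TQ\theta)=\frac{\operatorname{tr}P\operatorname{tr}Q+2\operatorname{tr}PQ}{k(k+2)},\qquad \operatorname{Var}(\theta^TQ\theta)\le\frac{2\|Q\|_F^2}{k^2}.\tag{1}$$

## 3 Main Results

The algorithm uses two operators. The first acts on vectors attached to directed edges:
$$(\mathcal BF)_{v\to p}=\frac kD\sum_{w\sim v,\ w\ne p}y_{vw}F_{w\to v}.$$

The second acts on an *estimate* $z$, which assigns to each vertex a vector or the erasure symbol $\bot$. For a set $A$ of vertices, let $z_A$ be the matrix with rows $z_w^T$, $w\in A$.

A *$K$-repair at tolerance $\rho$* treats all vertices in parallel. At $v$ it searches for a set $A$ of at least $0.9d$ non-erased neighbors such that

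- $\sigma_k(z_B)\ge1/K$ for every $B\subseteq A$ with $|B|\ge0.8d$, and
- the least squares solution $\zeta$ of $z_A\zeta=(y_{vw})_{w\in A}$ has $|\zeta|\le K$ and residual norm at most $K\sqrt d\,\rho$.

The new $z_v$ is $\zeta$ for the first such $A$, and $\bot$ if there is none. The tolerance is then multiplied by $4K^2\sqrt d$.

Put $C_0=4\cdot10^4$ and $q_0=1/(1+10C_0)$. The finitely many constants $t_s,m_s,s_0,K_0,R,\rho_0$ below depend only on $d$ and are fixed in Section 4.2. Let $r$ be an odd integer nearest to $\sqrt{\log n}$, let $\alpha=((k+2)/D)^{r/2}$, and let $L$ be the least integer with $\alpha^{(L-1)/5}\le1/n$.

**Normalized Edge Least Squares ($\mathcal{NELS}$)**

**Input:** the entries on $\Omega$ and an accuracy $\epsilon$.

**Initialize.** Independently, give each edge the label $l\in\{1,\dots,L\}$ with probability $\alpha$ each, and no label otherwise. Let $H_l$ be the set of edges labeled $l$, and let $H_{L+1}=\Omega$. Orient $H_1$ from columns to rows, place independent standard Gaussian vectors on it, and place zero elsewhere.

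For $l=1,\dots,L$, apply $\mathcal B$ exactly $r+1$ times. After each of the first $r$ applications, set the values on labeled edges to zero. After the last, keep only the values on $H_{l+1}$ and divide them by $\alpha$.

The result is a $dn\times k$ matrix. Orthonormalize its columns and multiply by $\sqrt{w_0dn/k}$, where $w_0=\frac{D-1}{D-k-2}$. Call the rows $\widehat W_f$.

**Pass messages.** Add an independent $N(0,I/k)$ vector to each $\widehat W_f$, project onto the ball of radius $100$, and divide by $m_0$. This gives $x^0_f$. For $s=0,\dots,s_0$, alternating between rows and columns, compute
$$S=\sum_w\frac{x^s_{w\to v}(x^s_{w\to v})^T}{|x^s_{w\to v}|^2},\qquad \hat u=(S+t_sI)^{-1}\sum_wy_{vw}x^s_{w\to v},\qquad x^{s+1}_{v\to p}=\frac{\hat u}{m_{s+1}|\hat u|^2}.\tag{2}$$
The sums run over the neighbors $w\ne p$ whose messages are not erased. Erase $x^{s+1}_{v\to p}$ if $S$ has an eigenvalue outside $[\frac1{10},10]$ or if $|\hat u|<q_0/4$.

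At the end, each vertex takes one of its last outgoing messages $x$ and sets $z_v=x/|x|^2$, or $z_v=\bot$ if $x$ is erased.

**Refine.** Set $\rho=\rho_0$. While $\rho>\epsilon e^{-10\log^2n}$, do the following.

1. Apply $R$ successive $K_0$-repairs, starting at tolerance $\rho$. Put $\rho_1=(4K_0^2\sqrt d)^R\rho$.
2. Up to an additive error $2^{-R}\rho n$, minimize over $\max_v|\delta_v|\le\rho_1$ the function
$$\sum\big|y_{vw}-\langle z_v,z_w\rangle-\langle\delta_v,z_w\rangle-\langle z_v,\delta_w\rangle\big|,\tag{3}$$
where the sum is over edges with no erased end.
3. Replace $z$ by $z+\delta$ and $\rho$ by $\rho/2$.

**Output.** Apply $\lceil\log 2n\rceil$ successive $n$-repairs, starting at tolerance $\rho$. Return $\widehat M=(\langle z_i,z_j\rangle)$ in factored form.

The message $x_{v\to p}$ estimates $u_v/|u_v|^2$. Thus (2) is a ridge regression in which each equation has been divided by the estimated length of its coefficient vector. When the error is small, one step multiplies its mean square by about $k^{-1}\mathbb E\operatorname{tr}S^{-1}$. For unnormalized Gaussian vectors the corresponding factor is $k/(D-k-1)$, which exceeds one at $D=2k$. For unit vectors it falls just below one. The ridge term supplies a second-order gain that pays for the nonlinearity.

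**Theorem 3.1.** *There is an absolute constant $d_0$ with the following property. Fix $d\ge\max\{2k+1,d_0\}$ and let Assumption 1 hold. Then w.h.p., simultaneously for all $\epsilon\in(0,1)$, $\mathcal{NELS}$ returns $\widehat M$ with*
$$\|M-\widehat M\|_F\le\epsilon\|M\|_F$$
*in time $O_d(n\log^2n+n\log(1/\epsilon))$.*

**Theorem 3.2.** *For every $k\geq 1$ there is $\epsilon_0>0$ such that, under Assumption 1, no estimator achieves $\|M-\widehat M\|_F\le\epsilon_0\|M\|_F$ w.h.p. from at most $(2k-1)n$ entries whose positions are independent of $M$.*

Theorem 3.2 is a quantitative form of the classical dimension count. It is proved in Appendix B.

As for the running time, the initialization costs $O_d(nrL)=O_d(n\log n)$. Message passing costs $O_d(n)$, as does each repair. The convex function (3) is $O_d(\sqrt n)$-Lipschitz on a set of diameter $O(\rho_1\sqrt n)$, so $O_d(1)$ projected subgradient steps reach the required accuracy. There are $O_d(\log^2n+\log(1/\epsilon))$ refinement rounds. We have not optimized $d_0$ or the hidden constants, which are large.

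## 4 Analysis of the $\mathcal{NELS}$ Algorithm

### 4.1 Initialization

A *path from* $f=(v\to p)$ is a non-backtracking walk $\gamma=(v_0,\dots,v_s)$ with $v_0=v$ and $v_1\ne p$. Put $Y(\gamma)=\prod_l ky_{v_{l-1}v_l}$ and $u_\gamma=u_{v_s}$. Summing over the paths of length $s$, define
$$W^{(s)}_f=D^{-s}\sum_\gamma Y(\gamma)u_\gamma .$$
Given $u_v$, the vector $ky_{vw}u_w$ has mean $u_v$ and mean square norm $(k+2)|u_v|^2$. Hence, on the tree, two paths from $f$ with exactly $h$ common edges satisfy
$$\mathbb E\langle Y(\gamma)u_\gamma,\,Y(\gamma')u_{\gamma'}\rangle=(k+2)^h.\tag{4}$$
So $W_f^{(s)}$ is an $L^2$-bounded martingale of Kesten–Stigum type. Its limit $W$ satisfies $\mathbb E\langle W,u_v\rangle=1$ and $\mathbb E|W|^2=w_0\le3$.

**Lemma 4.1.** *There is a random orthogonal matrix $O$ such that $\frac1{dn}\sum_f|O\widehat W_f-W^{(r)}_f|^2\to0$ in probability.*

The proof is in Appendix A.

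### 4.2 Convergence of the algorithm. Proof of Theorem 3.1

Consider a random pair $(u,x)$ with $u\sim N(0,I/k)$ and $x$ either a nonzero vector or $\bot$. Write $\bar{\mathbb E}$ for expectation given $x\ne\bot$, and set
$$\omega=x/|x|,\qquad e=|x|u-\omega,\qquad t=\bar{\mathbb E}|e|^2,\qquad\mu=\bar{\mathbb E}|e|^2\langle e,\omega\rangle .$$

**Definition 4.2.** The pair is *admissible with error $t$* if its law is invariant under simultaneous orthogonal transformations and
$$\mathbb P(x=\bot)\le k^{-10},\qquad|x|\le8/q_0,\qquad\bar{\mathbb E}\langle x,u\rangle=1,\qquad0<t\le C_0,$$
$$\bar{\mathbb E}|e|^4\le k^{1/4}t^2,\qquad|\mu|\le k^{-1/8}t^{3/2}+k^{1/2}t^2.\tag{5}$$

Run the message passing on the infinite tree, with $W$ in place of $\widehat W$. We define $m_s$ by requiring $\bar{\mathbb E}\langle x^s,u\rangle=1$, where $u$ is the vector of the sender. We let $t_s$ be the error of $(u,x^s)$.

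**Theorem 4.3.** *If $(u,x^s)$ is admissible, then so is $(u,x^{s+1})$, and $t_{s+1}\le(1-c/k^2)t_s$.*

The refinement depends on the linearized equations. For vectors $\xi_v\in\mathbb R^k$, put
$$(J\xi)_{ij}=\langle\xi_i,\theta_j\rangle+\langle\theta_i,\xi_j\rangle .$$
Every $k\times k$ matrix $A$ gives a trivial solution of $J\xi=0$, namely $\xi^A_i=A\theta_i$ and $\xi^A_j=-A^T\theta_j$.

**Theorem 4.4.** *Let $\eta=d^{-24}$. W.h.p. the following holds for every $\xi$. If $|(J\xi)_{ij}|\le1$ on all but $\eta n$ edges, then for some $A$ we have $|\xi_v-\xi_v^A|=O_d(1)$ on all but $n/(2d^3)$ vertices.*

These two theorems are proved in Sections 4.3 and 4.4. We first analyze the repair.

For $\Gamma$ with $\|\Gamma\|,\|\Gamma^{-1}\|\le2$, the vectors $u_i^\Gamma=\Gamma u_i$ and $u_j^\Gamma=\Gamma^{-T}u_j$ also factor $M$. At tolerance $\rho$, call $v$ *correct* if $|z_v-u_v^\Gamma|\le\rho$, and *wrong* if it is neither correct nor erased. Call $v$ *$K$-regular* if $|u_v|\le K/4$ and $\sigma_k(u_B)\ge4/K$ for every set $B$ of at least $0.8d$ of its neighbors.

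By P1, P3, P4 and a union bound over $B$, there is an absolute constant $K_0$ such that w.h.p. at most $e^{-ck}n$ vertices are not $K_0$-regular. Likewise, w.h.p. every vertex is $n$-regular.

**Lemma 4.5.** *Apply a $K$-repair with $K\sqrt d\,\rho\le1/2$.*

*(a) A vertex with fewer than $d/10$ wrong neighbors is not wrong at the new tolerance.*

*(b) A $K$-regular vertex with more than $0.9d$ correct neighbors is correct at the new tolerance.*

*Proof.* (a) Suppose that $A$ and $\zeta$ are accepted, and let $B$ be the set of correct members of $A$. Then $|B|\ge0.8d$, so $\sigma_k(u_B^\Gamma)\ge1/K-\sqrt d\rho\ge1/(2K)$. Also
$$|u^\Gamma_B(\zeta-u_v^\Gamma)|\le|z_B\zeta-(y_{vw})_{w\in B}|+|(u_B^\Gamma-z_B)\zeta|\le2K\sqrt d\,\rho .$$
Hence $|\zeta-u_v^\Gamma|\le4K^2\sqrt d\,\rho$.

(b) Take $A$ to be the set of correct neighbors. Its subsets $B$ of size at least $0.8d$ satisfy $\sigma_k(z_B)\ge2/K-\sqrt d\rho\ge1/K$. The vector $u_v^\Gamma$ has norm at most $K/2$ and residual at most $K\sqrt d\rho/2$. The least squares solution has no larger residual, and its norm is at most $K/2+K^2\sqrt d\rho/2\le K$. So $v$ is not erased, and (a) applies. ∎

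*Proof of Theorem 3.1.* **Message passing.** We check that $(u,x^0)$ is admissible. Let $g$ be the added Gaussian vector, so that $\mathbb E|W+g|^2\le4$. Hölder's inequality gives
$$\mathbb E\,|u|\,|W+g|\,\mathbf 1_{|W+g|>100}\le1/2 .$$
Thus $m_0\in[\frac12,2]$, $|x^0|\le200$ and $t_0\le C_0$.

With probability at least $1/2$, the projection is inactive, $|u|\ge1/2$, and the component of $W+g$ orthogonal to $u$ has length at least $1/2$. Therefore $t_0\ge\mathbb E(|x^0|^2|u|^2-\langle x^0,u\rangle^2)\ge c$. The moments in (5) are $O(1)$, so (5) holds for large $k$.

Theorem 4.3 now gives $t_s\to0$. We also have $t_s=\bar{\mathbb E}\big||u|x^s-u/|u|\big|^2$. So for any $\rho_0>0$ we can choose $s_0$ such that, for $s\ge s_0$, the vector $x^s/|x^s|^2$ is within $\rho_0/2$ of $u$ with probability at least $1-2k^{-10}$.

The updates commute with orthogonal maps, and the added noise is independent of $O$. We may thus replace $\widehat W$ by $O\widehat W$. By Lemma 4.1, the convergence of the martingale and P1, the empirical law of the vectors and initial messages in a fixed-depth neighborhood converges to its law on the tree.

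The updates are continuous away from the boundaries of the two erasure tests. These boundaries have probability zero, because the incoming directions are independent and uniform, and $|u|$ is independent of them with a density. Hence w.h.p. the following statement holds at $\rho=\rho_0$, with $\Gamma=O^T$:

$(*)$ *At tolerance $\rho$, all but at most $n/d^3$ vertices are correct.*

**Refinement.** We show that one round turns $(*)$ for $\rho$ into $(*)$ for $\rho/2$. The $O_d$ constants here do not depend on $R$. We choose $R$ first, and then $\rho_0$ so small that Lemma 4.5 applies and $\rho_1^2\le2^{-R}\rho$.

By P2 and Lemma 4.5, after $R$ repairs at most $(80/d)^Rn$ vertices are wrong, and at most $((80/d)^R+2e^{-ck})n$ are not correct. The wrong set shrinks faster than the tolerance grows: for large $d$,
$$\rho_1(80/d)^R\le2^{-R}\rho.\tag{6}$$

Compare the computed $\delta$ with the feasible choice that equals $u_v^\Gamma-z_v$ on correct vertices and zero elsewhere. For that choice, a term of (3) with two correct ends is at most $\rho_1^2$. A term with a wrong end differs between the two choices by at most $4K_0\rho_1$. By (6), the terms with two correct ends therefore sum to $O_d(2^{-R}\rho n)$ at the computed $\delta$.

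Call a vertex *sound* if it is correct after the repairs and $\frac12\le|u_v|\le2$. For large $k$ and $R$, all but $\eta n/(2d)$ vertices are sound. With $z'=z+\delta$, put
$$\xi_i=\Gamma^{-1}(z_i'-u_i^\Gamma)/|u_i|,\qquad\xi_j=\Gamma^{T}(z_j'-u_j^\Gamma)/|u_j|$$
on sound vertices, and $\xi_v=0$ elsewhere. Then $|\xi_v|\le8\rho_1$.

On an edge with sound ends, $|u_i||u_j||(J\xi)_{ij}|$ equals the corresponding term of (3) up to $O(\rho_1^2)$. Markov's inequality gives $|(J\xi)_{ij}|=O_d(2^{-R}\rho)$ on all but $\eta n$ edges. Theorem 4.4 then yields $A$ with $|\xi_v-\xi_v^A|=O_d(2^{-R}\rho)$ outside $n/(2d^3)$ vertices.

Split the rows into disjoint $k$-tuples in advance. W.h.p. the directions in at least half of the tuples have $\sigma_k\ge c_d$. One such tuple avoids the exceptional set, so $\|A\|=O_d(\rho_1)$.

For $\Gamma'=\Gamma(I+A)$, every sound non-exceptional vertex satisfies
$$|z'_v-u_v^{\Gamma'}|=O_d(2^{-R}\rho+\rho_1^2)\le\rho/2,$$
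provided $R$ is large. This is $(*)$ for $\rho/2$. The bounds on $\|A\|$ decay geometrically, so $\|\Gamma\|,\|\Gamma^{-1}\|\le2$ throughout if $\rho_0$ is small.

**Output.** Every vertex is $n$-regular, so each $n$-repair multiplies the number of non-correct vertices by at most $80/d\le1/e$. At the end all vertices are correct. The tolerance has grown by a factor at most $e^{3\log^2n}$, so Lemma 4.5 applies at every step and every entry has error at most $\epsilon/n$. W.h.p. $\|M\|_F\ge1$. None of the events used depends on $\epsilon$. ∎

### 4.3 Bounding the message error. Proof of Theorem 4.3

The threshold comes from the following lemma, which is proved by an integration by parts of Stein type.

**Lemma 4.6.** *Let $S=\sum_{l\le m}\omega_l\omega_l^T$ for independent uniform unit vectors, and let $\lambda(m)=k^{-1}\mathbb E\operatorname{tr}S^{-1}$. Then $\lambda(m)\le k/(m-k-1)$ for $m\ge k+2$. Moreover, $\lambda(m)\le\lambda_*:=1-c/k^2$ for $m\ge2k$.*

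*Proof.* Giving the vectors independent $\chi_k$ lengths produces a Wishart matrix whose conditional mean is $kS$. The inverse of this Wishart matrix has mean $I/(m-k-1)$, so Jensen's inequality gives the first bound.

Put $h_l=S^{-1}\omega_l$ and $\ell_l=\langle h_l,\omega_l\rangle$. Then $\sum\ell_l=k$ and $\sum|h_l|^2=\operatorname{tr}S^{-1}$. With the other vectors fixed, the derivative of $h_l$ in $\omega_l$ is $Z=(1-\ell_l)S^{-1}-h_lh_l^T$. The divergence theorem on the sphere states that $\mathbb E[\operatorname{tr}Z-\omega_l^TZ\omega_l]=(k-1)\mathbb E\ell_l$. In other words,
$$\mathbb E[(1-\ell_l)\operatorname{tr}S^{-1}-|h_l|^2]=\mathbb E[k\ell_l-2\ell_l^2].$$
Summing over $l$ gives $(m-k-1)\mathbb E\operatorname{tr}S^{-1}=k^2-2m\mathbb E\ell_1^2$. At $m=2k$ we have $\mathbb E\ell_1=1/2$, and hence
$$\lambda(2k)=1-\frac{4\operatorname{Var}\ell_1}{k-1}.$$

Write $\ell_1=a/(1+a)$ with $a=\omega_1^TS_1^{-1}\omega_1$ and $S_1=S-\omega_1\omega_1^T$. By (1), $\operatorname{Var}(a\mid S_1)=2\operatorname{v}(S_1)/(k+2)$. By P3, with probability at least $1/2$ the matrix $S_1$ has $\operatorname{v}(S_1)\ge c$ and forces $a\le10$. Thus $\operatorname{Var}\ell_1\ge c/k$. Finally, $\lambda$ is decreasing in $m$. ∎

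*Proof of Theorem 4.3.* Write $t=t_s$, $t'=t_{s+1}$ and $m=m_{s+1}$. In this proof $j$ and $l$ index the non-erased incoming messages. They are independent of the sender's vector $u=|u|\theta$. Since $y_jx_j=\omega_j(\omega_j+e_j)^Tu$, we have $\hat u=|u|b$, where
$$b=\theta+X\theta,\qquad X=A+N,\qquad A=-t(S+tI)^{-1},\qquad N=\sum_jh_je_j^T,$$
and $h_j=(S+tI)^{-1}\omega_j$.

Let $\mathcal F$ be generated by the erasure pattern and the $\omega_j$. By invariance, the $\omega_j$ are uniform. Given $\mathcal F$, the $e_j$ are independent and centered, with $\mathbb E|e_j|^2=t$ and $\mathbb E|e_j|^2e_j=\mu\omega_j$.

Let $\mathcal G$ be the event that the spectral test is passed, and let $\mathbb E_*$ denote expectation given $\mathcal G$. The probability of more than $k/100$ incoming erasures is at most $2^Dk^{-k/10}$, so P3 gives $\mathbb P(\mathcal G)\ge1-e^{-ck}$. On $\mathcal G$ we have $\|A\|\le10t$, and the matrix with columns $h_j$ has norm $O(1)$.

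*Step 1: erasures.* On $\mathcal G$,
$$|b|\ge\langle\theta,b\rangle\ge q_0+\sum_j\langle\theta,h_j\rangle\langle\theta,e_j\rangle .$$
Given $\mathcal F$ and $\theta$, the summands are independent and centered. Each has $L^{30}$ norm $O(1/k)$, since $\theta$ is uniform and $|e_j|\le1+8|u_j|/q_0$. By the Marcinkiewicz–Zygmund inequality, the sum has $L^{30}$ norm $O(k^{-1/2})$. So $|b|<q_0/2$ has probability $O(k^{-15})$. Together with P3, this bounds the new erasure probability by $k^{-10}$.

*Step 2: moments.* Put $\kappa=\frac tk\operatorname{tr}(S+tI)^{-1}$ and $q=1-\kappa$. On $\mathcal G$ we have $ct\le\kappa\le10t$ and $q\ge q_0$. Moreover,
$$\mathbb E[\|X\|_F^2\mid\mathcal F]=t^2\operatorname{tr}(S+tI)^{-2}+t\operatorname{tr}S(S+tI)^{-2}=k\kappa,\qquad\mathbb E[\operatorname{tr}X\mid\mathcal F]=-k\kappa .$$
Thus $a=|X\theta|^2-\kappa$ and $g=\theta^TX\theta+\kappa$ are centered given $\mathcal F$. With $\Delta=a+2g$,
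$$|b|^2=q+\Delta,\qquad\langle\theta,b\rangle-|b|^2=-(a+g).$$
We claim that, on $\mathcal G$,
$$\mathbb E_*g^2=O(t/k),\qquad\mathbb E_*a^2=O(k^{-3/4}t^2),\qquad\mathbb E[ag\mid\mathcal F]=O\big((t^2+|\mu|)/k\big).\tag{7}$$

The first bound follows from (1) and $\mathbb E_*(\operatorname{tr}N)^2=O(kt)$.

For the second, invariance gives $\mathbb E\langle e_j,e_l\rangle^2=t^2/k$ for $j\ne l$. By (5), the sum $Q=\sum_{j,l}\langle e_j,e_l\rangle^2$ has $\mathbb E_*Q=O(k^{5/4}t^2)$. We have $\|X^TX\|_F^2=O(kt^4+Q)$. In the expansion
$$\|X\|_F^2=\|A\|_F^2+2\sum_jh_j^TAe_j+\sum_{j,l}\langle h_j,h_l\rangle\langle e_j,e_l\rangle,$$
the terms with $j<l$ are uncorrelated given $\mathcal F$. Hence $\mathbb E_*\operatorname{Var}(\|X\|_F^2\mid\mathcal F)=O(kt^3+\mathbb E_*Q)$. Now apply (1) to $X^TX$.

For the third, (1) gives
$$\mathbb E[ag\mid\mathcal F]=\kappa^2+\frac{-k^2\kappa^2+\mathbb E\big[\|X\|_F^2\operatorname{tr}N+2\operatorname{tr}(X^TX^2)\mid\mathcal F\big]}{k(k+2)} .$$
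Expand the last expectation in $A$ and $N$. Terms with one factor $N$ vanish. Terms with no or two factors $N$ are $O(kt^2)$. In terms with three factors, only equal indices survive, and their total is $3\mu\sum_j|h_j|^2\langle h_j,\omega_j\rangle=O(k|\mu|)$. This proves (7).

*Step 3: the inversion.* Given $b$, the second test is passed with probability $\pi(|b|^2)$, where $\pi(s)=\mathbb P(s|u|^2\ge q_0^2/16)$. For a function $f$ of $b$, expectation given that the new message is not erased is
$$\bar{\mathbb E}'f=(1+O(k^{-10}))\,\mathbb E_*[f\,\pi(|b|^2)] .$$
Both $\psi(s)=\pi(s)/s$ and $\pi(s)/s^2$ are bounded, by Markov's inequality. Also $\pi(s)\ge1-e^{-ck}$ for $s\ge q_0/2$. Separating the cases $|\Delta|\le q/2$ and $|\Delta|>q/2$, we get
$$\psi(q+\Delta)=\frac1q-\frac\Delta{q^2}+O\big(\min\{|\Delta|,\Delta^2\}+e^{-ck}\big).\tag{8}$$

Let $\omega'=b/|b|$ and $e^\circ=(\theta-b)/|b|$. The new error vector is $e'=(e^\circ-(m-1)\omega')/m$. We have
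$$\langle e^\circ,\omega'\rangle=-\frac{a+g}{|b|^2},\qquad|e^\circ|^2=\frac{\kappa+a}{|b|^2},\qquad m-1=\bar{\mathbb E}'\langle e^\circ,\omega'\rangle .$$
Since $a+g$ is centered, (7) and (8) give
$$m-1=O(k^{-3/4}t+e^{-ck}\sqrt t).\tag{9}$$

Next, $\min\{|\Delta|,\Delta^2\}=O(|a|+g^2)$ and $g^2=O(t+|a|)$. Therefore
$$\mathbb E_*(\kappa+a)\min\{|\Delta|,\Delta^2\}=O\big(t\,\mathbb E_*|a|+\mathbb E_*a^2+t\,\mathbb E_*g^2\big)=O(k^{-3/8}t^2).$$
The linear term of (8) contributes $-\mathbb E_*[(a^2+2ag)/q^2]$ to $\mathbb E_*(\kappa+a)\psi(q+\Delta)$. By (5) and (7),
$$\bar{\mathbb E}'|e^\circ|^2=\mathbb E_*\frac\kappa q+O\big(k^{-3/8}t^2+k^{-9/8}t^{3/2}+k^{-10}t\big).$$
Now $t'=(\bar{\mathbb E}'|e^\circ|^2-(m-1)^2)/m^2$, and $t^{3/2}/k\le t^2+t/k^2$. Using (9), we conclude that
$$t'=\mathbb E_*\frac\kappa q+O(k^{-1/8})\Big(t^2+\frac t{k^2}\Big).\tag{10}$$

*Step 4: contraction.* Fix $S$ in $\mathcal G$. Let $\zeta,\zeta'$ be independent uniformly chosen eigenvalues of $S^{-1}$, and let $\lambda_S=k^{-1}\operatorname{tr}S^{-1}$. Averaging over $\zeta$ and $\zeta'$ only,
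$$t\lambda_Sq-\kappa=\frac{t^2}2\,\mathbb E\frac{(\zeta-\zeta')^2}{(1+t\zeta)(1+t\zeta')}\ge ct^2\operatorname{v}(S).$$
So $\kappa/q\le t\lambda_S-ct^2\operatorname{v}(S)$.

Some incoming message is erased with probability at most $Dk^{-10}$. Hence Lemma 4.6 gives $\mathbb E_*\lambda_S\le\lambda_*+O(k^{-9})$, and P3 gives $\mathbb E_*\operatorname{v}(S)\ge c$. It follows that
$$\mathbb E_*\frac\kappa q\le t-c\Big(t^2+\frac t{k^2}\Big).$$
For large $k$ this gain dominates the error term in (10), which proves $t'\le(1-c/k^2)t$.

*Step 5: admissibility.* Equation (10) also gives $t'\ge ct$. By (9) we have $m\ge1/2$, so the new message has norm at most $8/q_0$. The boundedness of $\pi(s)/s^2$, with (7) and (9), gives
$$\bar{\mathbb E}'|e'|^4=O(t^2),\qquad\bar{\mathbb E}'\langle e',\omega'\rangle^2=O(k^{-3/4}t).$$
By Cauchy–Schwarz, the new value of $\mu$ is $O(k^{-3/8}t^{3/2})$. Thus (5) holds for large $k$. Invariance is preserved by (2). ∎

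### 4.4 Bounding approximate solutions of $J\xi=0$. Proof of Theorem 4.4

Put $p=d^{-12}$ and $\beta=d^{-5}$. Let $H$ contain each edge independently with probability $p$, and let $N=|H|$. W.h.p. $N=(1+o(1))pdn$. The set $H$ is used only in the proof.

For $E\subseteq\Omega$, let $J_E$ be the restriction of $J$ to the edges in $E$. Let $\mathcal E(E)$ be spanned by the eigenvectors of $J_E^TJ_E$ with eigenvalues below $\sigma^2$.

**Lemma 4.7.** *There is $\sigma=\sigma(d)>0$ such that w.h.p. $\dim\mathcal E(\Omega\setminus H)\le4d^2p^2n$.*

*Proof.* Obtain $E$ from $\Omega$ by deleting only those edges of $H$ that meet no other edge of $H$. Each vertex loses at most one edge. W.h.p. at most $3d^2p^2n$ edges of $H$ remain in $E$. By interlacing, it suffices to show $\dim\mathcal E(E)\le d^2p^2n$.

Take a root $o$ whose radius-$h$ ball in $G$ is a tree. For a vertex $v$ with $m_v$ children $w$ in $E$, put $S_v=\sum_w\theta_w\theta_w^T$. Then
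$$\xi_v=\sum_wS_v^{-1}\theta_w\big((J\xi)_{vw}-\theta_v^T\xi_w\big).$$
Iterating $h$ times gives $\xi_o=(\mathcal LJ_E\xi)_o+\sum_b\mathcal K_{ob}\xi_b$, where $b$ ranges over the vertices at depth $h$.

Along the path to $b$ we have $\mathcal K_{vb}=-S_v^{-1}\theta_w\theta_v^T\mathcal K_{wb}$. Averaging over $\theta_v$ turns $\|\mathcal K_{vb}\|_F^2$ into $|S_v^{-1}\theta_w|^2\|\mathcal K_{wb}\|_F^2/k$. By invariance, the conditional mean of $\|\mathcal K_{wb}\|_F^2$ does not depend on the directions of the children of $v$. So, given $E$,
$$\mathbb E\|\mathcal K_{vb}\|_F^2=\frac{\lambda(m_v)}{m_v}\,\mathbb E\|\mathcal K_{wb}\|_F^2 .$$
By Lemma 4.6, this factor is at most $\lambda_*/D$, or $3\lambda_*/D$ if $v$ has lost an edge. An edge of $H$ affects at most two vertices of the path. Averaging over $H$ gives
$$\mathbb E\sum_b\|\mathcal K_{ob}\|_F^2\le2k\big(\lambda_*(1+8p)^d\big)^h,$$
which tends to zero as $h\to\infty$.

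Fix $\gamma>0$. Choose $h$, and then a bound on the coefficients, so that with probability at least $1-\gamma$ we have $\sum_b\|\mathcal K_{ob}\|_F^2\le\gamma$ and the coefficients of $\mathcal L$ at $o$ obey the bound. At all other roots, including those near cycles, set the block row of $\mathcal L$ to zero and that of $\mathcal K$ to the block row of the identity.

Then $I=\mathcal LJ_E+\mathcal K$. By P1, w.h.p. $\|\mathcal K\|_F^2\le6k\gamma n$. The norm of $\mathcal L$ is bounded independently of $n$, since $\mathcal L$ has bounded coefficients and bounded range.

Choose a constant $\sigma$ with $\sigma\|\mathcal L\|\le1/2$. Then $|\mathcal K\xi|\ge|\xi|/2$ on $\mathcal E(E)$, so $\dim\mathcal E(E)\le24k\gamma n$. Taking $\gamma$ small finishes the proof. ∎

We also need the relative Vapnik–Chervonenkis inequality [AS93]. Suppose a family of subsets of a finite set has at most $\Pi$ traces on any $2m$ points, and draw $m$ independent uniform points. Then
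$$\mathbb P\big(\text{some member of density}\ge b\text{ receives fewer than }bm/2\text{ points}\big)\le4\Pi e^{-bm/16}.\tag{11}$$

*Proof of Theorem 4.4.* Put $\nu=5d^2p^2$. By Lemma 4.7 and interlacing, w.h.p. the spaces $\mathcal E(\Omega\setminus(H\cup F))$ and $\mathcal E(\Omega\setminus F)$ have dimension at most $\nu n$ for all $|F|\le\eta n$.

Let $\xi$ satisfy the hypothesis with exceptional edge set $F$, and let $\xi'$ be its projection on either space. Then $|\xi-\xi'|\le\sqrt{dn}/\sigma$. So for some $C_1=O_d(1)$,
$$|\xi_v-\xi_v'|\le C_1\quad\text{outside }\eta n\text{ vertices.}\tag{12}$$

We apply (11) twice, to families in which membership of each point is decided by $O(k)$ linear inequalities in $\xi'$. There are at most $(ed/\eta)^{\eta n}$ choices of $F$. For $m\le dn$, Sauer's lemma therefore gives
$$\log\Pi=O(\nu n\log d)=O(d^{-22}n\log d).$$

*From $H$ to most pairs of its endpoints.* In the configuration model, condition on the directions and on $\Omega\setminus H$. Then $H$ is a uniform matching between $N$ row half-edges and $N$ column half-edges. Choose $m=\lfloor\beta N/100\rfloor$ of its edges at random. They are distributed as independent uniform pairs conditioned on using distinct half-edges. That event has probability at least $(1-m/N)^{2m}\ge e^{-0.03\beta m}$.

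Since $\beta m$ has order $d^{-21}n$, the bound (11) with $b=\beta$ tends to zero even after this conditioning. Apply it to the sets of pairs with $|(J\xi')_{ij}|>1+2C_1$, for $\xi'\in\mathcal E(\Omega\setminus(H\cup F))$.

By (12), the set arising from $\xi$ contains at most $(d+1)\eta n<\beta m/2$ edges of $H$. Its density is thus below $\beta$. Using (12) again, all but a fraction $2\beta$ of the $N^2$ pairs satisfy $|(J\xi)_{ij}|\le1+4C_1$. Call the remaining pairs bad.

*Finding $A$.* Choose $k$ row half-edges and $k$ column half-edges of $H$ independently at random. Consider three requirements.

1. None of the $k^2$ chosen pairs is bad.
2. On each side, at most $20k\beta N$ half-edges form a bad pair with a chosen one.
3. On each side, the chosen directions have $\sigma_k\ge c_d$.

The first fails with probability at most $2k^2\beta$, and the second with probability at most $1/5$. For small $c_d$, the law of large numbers shows that w.h.p. the directions are such that the third fails with probability at most $1/5$. Fix a choice meeting all three.

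Define $A$ by $A\theta_i=\xi_i$ on the chosen rows, and replace $\xi$ by $\xi-\xi^A$. This leaves $J\xi$ unchanged. The chosen rows now bound $\xi$ on all columns that form no bad pair with them. These include the chosen columns, which in turn bound $\xi$ on the corresponding rows. Hence $|\xi_v|\le C_2=O_d(1)$ at both ends of all but $40k\beta N$ edges of $H$.

*From $H$ to the whole graph.* Condition instead on $G$, the directions and $N$. Now $H$ consists of $N$ independent uniform edges conditioned on being distinct, an event of probability at least $e^{-2pN}$.

For $\xi'\in\mathcal E(\Omega\setminus F)$, consider the set of edges having an end at which some coordinate of $\xi'_v$ exceeds $C_1+C_2$ in absolute value. With $m=N$ and $b=100k\beta$, the bound (11) again tends to zero after conditioning. The set arising from $\xi$ contains at most $40k\beta N+d\eta n<bN/2$ edges of $H$, so its density is below $b$.

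Therefore $|\xi_v|=O_d(1)$ outside $(2b+\eta)n\le n/(2d^3)$ vertices. ∎

## 5 Conclusions and Open Questions

For Gaussian factors and regular sampling of sufficiently large bounded degree, one sample per row above the counting bound permits exact recovery in nearly linear time. One sample per row below it rules out accurate recovery by any method.

The case $d=2k$ is open. There the equations outnumber the degrees of freedom by only $k^2$, and approximate and exact recovery may behave differently. We also do not know whether $d_0$ can be removed. The identity in Lemma 4.6 holds for every $k\ge2$, but our control of the nonlinear terms and of the repair requires large $k$.

Theorem 4.3 relies on rotation invariance. It would be interesting to reach the same threshold with unequal singular values or other distributions of the factors. Under Erdős–Rényi sampling, one may ask for the mean degree at which a linear-size submatrix becomes efficiently recoverable.

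## A Proof of Lemma 4.1

Constants in this appendix may depend on $d$. We have $\alpha=e^{-\Theta(\sqrt{\log n})}$ and $L=O(\sqrt{\log n})$. Put $N_l=|H_l|$ and $N=\alpha dn$. W.h.p. $N_l=(1+o(1))N$ for all $l\le L$.

Let $U_l$ and $V_l$ be the matrices whose rows are the vectors $u$ at the row half-edges and column half-edges of $H_l$. Identify a column half-edge $f$ with the directed edge leaving it, and let $W_l$ have the rows $W_f^{(r)}$.

Round $l$ of the initialization computes $F_{l+1}=T_lP_lF_l$. Here $P_l(e,f)=ky$ if the row half-edge $e$ and the column half-edge $f$ form an edge of $H_l$ with value $y$, and $P_l(e,f)=0$ otherwise. Also
$$T_l(f,e)=\frac1{\alpha D^{r+1}}\sum_\gamma Y(\gamma),$$
where $\gamma$ runs over the unlabeled paths of length $r$ from $f$ to the vertex of $e$.

**The matrices $T_l$.** The quantities $D^r$, $1/\alpha$ and all Gaussian moments of order $O(r)$ are $n^{o(1)}$. By P1, neighborhoods with a cycle contribute only $n^{o(1)}$ to the expected squared norms below. We may thus compute on the tree.

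There $\mathbb EY(\gamma)^2\le(k+2)^r$. So a row of $T_l$ has mean square norm at most $((k+2)/D)^r/\alpha=\alpha$.

Next, row $f$ of $T_lU_l$ is $D^{-r}\sum_\gamma\chi_\gamma Y(\gamma)u_\gamma$. The weight $\chi_\gamma$ is zero if $\gamma$ contains a labeled edge. Otherwise it is $1/(\alpha D)$ times the number of edges labeled $l$ that extend $\gamma$. We have
$$\mathbb E(\chi_\gamma-1)^2=O(1/\alpha),\qquad0\le\mathbb E(\chi_\gamma-1)(\chi_{\gamma'}-1)\le\alpha Lr\quad(\gamma\ne\gamma').$$
By (4), a row of $T_lU_l-W_{l+1}$ has mean square norm $O(\alpha\log n)$. In particular, the rows of $T_lU_l$ have mean square norm $O(1)$. Reversing paths gives the same bound for $T_l^TV_{l+1}$ when $l<L$.

Finally, $k\mathbb E[u_vW_{v\to p}^{(r),T}]=I$, and the entries of this product have second moments $n^{o(1)}$. Each product depends on $n^{o(1)}$ of the others. Chebyshev's inequality gives $kV_l^TW_l/N_l=I+O(n^{-1/3})$ w.h.p. for all $l$.

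By Markov's inequality and a union bound, w.h.p. we have for all $l\le L$
$$\|T_l\|_F,\ \|T_lU_l-W_{l+1}\|_F\le\alpha^{1/4}\sqrt{N_{l+1}},\qquad\|T_lU_l\|_F\le\sqrt{N_{l+1}}\log n,\tag{13}$$
and for all $l<L$
$$\|V_{l+1}^TT_l\|_F\le\sqrt{N}\log n,\qquad\|kV_{l+1}^TT_lU_l/N_{l+1}-I\|\le\alpha^{1/5}.\tag{14}$$

**The matrices $P_l$.** Condition on the vectors, the unlabeled graph and the labels of all half-edges. This fixes $T_l$, $U_l$ and $V_l$. The matchings $H_1,\dots,H_L$ remain independent and uniform, and $\mathbb EP_l=kU_lV_l^T/N_l$.

For a uniform permutation $\tau$ of $m$ points, $\operatorname{Var}\sum_ea_{e,\tau(e)}\le\frac1{m-1}\sum_{e,f}a_{e,f}^2$ [Ho51]. W.h.p. $\max_v|u_v|^2=O(\log n)$. So for $Q$ and $F$ independent of the matching $H_l$, and conditionally on them,
$$\mathbb E\|Q(P_l-\mathbb EP_l)F\|_F^2\le O(\log^2n)\|Q\|_F^2\|F\|_F^2/N_l .$$
Put $Z_l=kV_l^TF_l/N_l$ and $\phi_l=\|F_l\|_F/\sqrt{N_l}$. Take $Q=T_l$ and $Q=V_{l+1}^TT_l$, and use (13) and (14). For any one input $F_1$ independent of the matchings, w.h.p. we get for all $l$
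$$\|F_{l+1}-T_lU_lZ_l\|_F\le\alpha^{1/5}\phi_l\sqrt{N_{l+1}},\qquad\phi_{l+1}\le\|Z_l\|_F\log n+\alpha^{1/5}\phi_l,\tag{15}$$
$$\|Z_{l+1}-Z_l\|_F\le\alpha^{1/5}\|Z_l\|_F+\phi_lN^{-1/2}\log^4n\qquad(l<L).$$
By (15), $\sum_{l\le L}\phi_l\le2\phi_1+2L\log n\max_{l\le L}\|Z_l\|_F$. If $\phi_1\le\log n$, summing the increments gives
$$\max_{l\le L}\|Z_l-Z_1\|_F\le o(1)\|Z_1\|_F+N^{-1/2}\log^6n.\tag{16}$$

**Conclusion.** Write $Z_L=\Phi F_1$, where $\Phi$ does not depend on the input. For the test input $F_1=V_1$ we have $Z_1=I+o(1)$, so (16) gives $\Phi V_1=I+o(1)$. Hence $\sigma_k(\Phi)\ge1/(2\sqrt N)$.

For the actual Gaussian input, it follows that w.h.p. $\sigma_k(Z_L)\ge N^{-1/2}/\log n$. For this input, w.h.p. $\|Z_1\|_F\le N^{-1/2}\log n$. Then (15), (16) and the choice of $L$ give $\phi_L=O(N^{-1/2}\log^7n)$. By (13) and (15),
$$\|F_{L+1}Z_L^{-1}-W_{L+1}\|_F=O(\alpha^{1/5}\log^8n)\sqrt{dn}=o(\sqrt n).$$
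The convergence of the martingale, invariance and P1 give $W_{L+1}^TW_{L+1}/(dn)\to(w_0/k)I$. Any two orthonormal bases of the column space of $F_{L+1}$ differ by an orthogonal matrix, and the lemma follows. ∎

## B Proof of Theorem 3.2

Constants here may depend on $k$. Suppose that an estimator succeeds w.h.p. By averaging, we may fix $\Omega$ and the estimator's internal randomness.

The observations $y$ are a quadratic function of $u\in\mathbb R^N$, where $N=2kn$. Let $m\le N-n$ be the maximal rank of its differential. Choose $m$ observations $y'$ and $m$ coordinates of $u$ whose Jacobian determinant $\Delta$ is not identically zero. Let $u''$ denote the other $N-m$ coordinates.

The polynomial $\Delta$ has integer coefficients and degree $m$. A coordinate $g$ of $u$ satisfies $\mathbb E\log|g-z|\ge-C$ for every complex $z$. Factor $\Delta$ in one variable, pass to its leading coefficient, and repeat. This gives $\mathbb E\log|\Delta|\ge-Cn$.

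The solution set of a system of quadratic equations in $\mathbb R^N$ has at most $3^N$ components [Mi64]. So the map $u\mapsto(y',u'')$ is at most $3^N$-to-one on $\{\Delta\ne0\}$. For differential entropy $h$, it follows that
$$h(y',u'')\ge h(u)+\mathbb E\log|\Delta|-N\log3\ge-Cn .$$
Also $h(y')\le Cn$, since the observations have bounded variance.

By Sard's theorem, $y'$ is almost surely a regular value. On its fiber $y$ is locally constant, by maximality of $m$, and so takes at most $3^N$ values. Therefore
$$h(u''\mid y)\ge h(u''\mid y')-N\log3\ge-Cn.\tag{17}$$

Write $M=UV^T$. W.h.p. both $U^TU$ and $V^TV$ equal $\frac nk(I+o(1))$. Let $\widehat U$ be $\sqrt{n/k}$ times the matrix of the top $k$ left singular vectors of $\widehat M$, and let $\widehat V=\frac kn\widehat M^T\widehat U$. By Wedin's perturbation theorem, w.h.p. $(\widehat U,\widehat V)$ is within $C\epsilon_0\sqrt n$ of $(U,V)$, up to a common orthogonal matrix.

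Specifying that matrix to accuracy $\epsilon_0$ costs a number of bits independent of $n$. After truncating the estimate to norm $C\sqrt n$, its mean square error per coordinate of $u''$ is at most $C\epsilon_0^2+o(1)$. Since $N-m\ge n$, for small $\epsilon_0$ we obtain
$$h(u''\mid y)\le n\log(C\epsilon_0)+o(n).$$
This contradicts (17) when $\epsilon_0$ is small enough. ∎
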